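\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\eps}{\varepsilon}

\title{\bf Distribution-Free Bounds for Extreme Quantiles from Many Short Records}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A level exceeded with probability $p\ll1/n$ cannot be bounded from $n$ observations without some belief about the tail. We show that no such belief is needed when there are enough independent records, from arbitrary and unrelated distributions, and coverage is averaged over the records. A distributionally robust program bounds the fraction of records on which a given extrapolator fails, and yields bounds that are valid in finite samples.

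Our main result identifies the conservativeness that every valid procedure must accept. Let $np\to0$, let the number of records satisfy $(np)^{-K}\ll m\ll(np)^{-K-1}$ for a fixed integer $K<n$, and let the standardized tails be i.i.d.\ random measures with $K+1$ moments. A limiting bound is attainable only if it keeps its coverage under every random tail with the same first $K$ moments. This condition is also sufficient when $K\le1$ or a finite-dimensional Slater condition holds, and the same condition with $K-1$ moments is always sufficient. At heavy-tailed generalized Pareto records with unrelated parameters, and for $p$ polynomially small in $n$, valid bounds with vanishing relative error exist if and only if $m(np)^2\to\infty$. Shape constraints of any order do not lower this threshold.
\end{abstract}

\section{Introduction}\label{sec:intro}

Design standards often refer to events much rarer than anything on record. A levee may have to withstand the thousand-year flood although the river has been gauged for fifty years, and similar gaps arise in insurance and reliability. In each case one needs an upper confidence bound for the level exceeded with probability $p$, from a sample of size $n$ with $np$ small.

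The standard tool is extreme value theory (EVT). Under a domain-of-attraction assumption, excesses over a high threshold are approximately generalized Pareto \citep{BdH,Pickands}, and the peaks-over-threshold (POT) method extrapolates from a fit of this form. Its confidence statements need control of the approximation error, through a bias bound or an assumption that the bias is negligible \citep{SW,PLE}.

\citet{BLZ}, extending \citet{LM}, replace the parametric approximation by monotonicity or convexity of the tail density. They compute a worst case over such tails by distributionally robust optimization (DRO). Their study ends in a dilemma. In their experiments POT is close to the truth but often undercovers, while DRO covers but is conservative. DRO also still needs a belief about the tail, and under convexity alone its quantile bound is infinite at deep levels (their Theorem 3.2). This leaves two questions. Can one have the accuracy of POT with a guarantee that assumes nothing about the tail? And is the conservativeness of a worst-case method a defect of the method, or a cost that every valid method must pay?

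We answer both questions when there are $m$ independent records, such as gauges, portfolios or devices. Their distributions may be entirely unrelated. Each record receives its own bound, and we ask that the expected fraction of failed bounds be at most $\alpha$. The idea is to apply DRO to the errors that an extrapolator makes across records, instead of to the tail itself. Almost no record exceeds its extrapolated level. However, the number of records that do so once estimates the mean of the true exceedance probabilities, the number that do so twice estimates their second moment, and so on. Records with $k$ exceedances occur about $m(np)^k$ times. Hence the data reveal $K$ moments when
\[
(np)^{-K}\ll m\ll (np)^{-K-1}.
\]

Our main result, Theorem \ref{thm:main}, shows that no valid procedure can exploit more than these moments. It is set in a model where the standardized tails are i.i.d.\ random measures and $np\to0$. A limiting bound is attainable only if it survives a worst case over all random tails with the same first $K$ moments. Our DRO attains every such bound if $K\le1$ or if a finite-dimensional Slater condition holds. Without that condition it attains every bound that survives with $K-1$ moments. Thus a moment problem, which nobody chose as a model, measures the price of validity.

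We draw three further conclusions. First, at heavy-tailed generalized Pareto records and for $p$ polynomially small in $n$, valid bounds with vanishing relative error exist exactly when $m(np)^2\to\infty$ (Theorem \ref{thm:pot}). Second, this threshold does not move if all densities are assumed completely monotone, which is stronger than the shape constraints of \citet{BLZ}. Third, suppose the records differ by a bounded hidden rate with a smooth density satisfying a monotonicity condition. Then a common safety margin loses order $1/K$ against an oracle, while the best randomized margin loses order $1/K^2$ (Theorem \ref{thm:rate}).

Section \ref{sec:frame} gives the procedure and its guarantees, and reviews earlier work. Section \ref{sec:cons} studies conservativeness. Section \ref{sec:reform} connects the finite program to the limiting moment problem, and Section \ref{sec:pot} treats POT. Longer proofs are in the supplement. The paper is theoretical and reports no experiments.

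\section{Framework and Statistical Guarantees}\label{sec:frame}

Record $j=1,\dots,m$ consists of $n$ i.i.d.\ observations from a distribution $F_j$ on $\R$, and the records are independent. Write $\bar F_j=1-F_j$. For $p\in(0,1)$ put
\[
q_j=\inf\{x:\bar F_j(x)<p\},\qquad \eps=np .
\]
A \emph{procedure} maps the data, possibly with randomization, to bounds $U_1,\dots,U_m\in(-\infty,\infty]$. Fix $\alpha\in(0,1)$. The procedure is \emph{valid over} a class $\mathcal F$ if
\begin{equation}\label{eq:valid}
\frac1m\sum_{j=1}^m\PP(U_j<q_j)\le\alpha\qquad\text{for all }F_1,\dots,F_m\in\mathcal F .
\end{equation}
It is \emph{valid} if this holds for the class of all distributions. When the $F_j$ are exchangeable and the procedure treats the records symmetrically, \eqref{eq:valid} gives each record marginal coverage $1-\alpha$. It does not give coverage at the least favorable record.

\subsection{Objective and Constraints}

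Suppose an extrapolator supplies candidate bounds $u_{j1}\le\dots\le u_{jd}$ for each record, and set $u_{j,d+1}=\infty$. For instance, these can be POT estimates with increasing safety margins. The candidates may depend on any pilot data independent of the $n$ observations per record, such as the other half of each record. We assume nothing about their quality.

Let $N_{j\ell}$ count the observations of record $j$ in $(u_{j\ell},u_{j,\ell+1}]$, and let $pw_{j\ell}$ be the probability of this interval under $F_j$. The unknown vector $w_j$ lies in $\Omega=\{w\in\R_+^d:p|w|\le1\}$, where $|w|=\sum_\ell w_\ell$. Given the pilot data, $N_j$ equals $\kappa\in\mathbb N^d$ with probability
\[
b_\kappa(w_j),\qquad\text{where}\quad b_\kappa(w)=\frac{n!\,p^{|\kappa|}}{\kappa!\,(n-|\kappa|)!}\,w^\kappa(1-p|w|)^{n-|\kappa|}.
\]

A \emph{rule} is a probability vector $\rho=(\rho_1,\dots,\rho_{d+1})$. Under it, each record independently draws $\ell$ from $\rho$ and reports $u_{j\ell}$. Since $u<q_j$ implies $\bar F_j(u)\ge p$, record $j$ fails with probability at most $h_\rho(w_j)$, where
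\[
h_\rho(w)=\sum_{\ell=1}^d\rho_\ell\,\I(w_\ell+\dots+w_d\ge1).
\]

The constraints match the observed count patterns. Fix $J\le n$ and $\delta\in(0,\alpha)$. Let $f_\kappa$ be the fraction of records with $N_j=\kappa$. For a probability measure $\nu$ on $\Omega$ define
\[
D(\nu)=\max_{|\kappa|\le J}\Big|\Big(\int b_\kappa\,d\nu\Big)^{1/2}-f_\kappa^{1/2}\Big|,
\qquad t^2=\frac1m\log\Big(\frac2\delta\binom{J+d}{d}\Big).
\]
Our program is
\begin{equation}\label{eq:dro}
\hat R(\rho)=\sup_\nu\int h_\rho\,d\nu\quad\text{subject to}\quad D(\nu)\le\max\{t,\ \min_{\nu'}D(\nu')\}.
\end{equation}
The second term in the maximum keeps the program feasible. A rule is \emph{certified} if $\hat R(\rho)\le\alpha-\delta$. The rule that always reports $\infty$ is certified.

\begin{theorem}\label{thm:valid}
For all $m,n,p$ and any candidates as above, a procedure that uses a certified rule is valid. The rule may be selected after seeing the data.
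\end{theorem}

\begin{proof}
Condition on the pilot data, and let $\nu_m$ be the empirical distribution of $w_1,\dots,w_m$. Each $f_\kappa$ is an average of independent indicators and has mean $\int b_\kappa\,d\nu_m$. The Kullback--Leibler divergence between Bernoulli laws with means $x$ and $y$ is at least $(\sqrt x-\sqrt y)^2$. So the Chernoff bound of \citet[Theorem 1]{Hoeffding} gives
\begin{equation}\label{eq:conc}
\PP(D(\nu_m)>x)\le2\binom{J+d}{d}e^{-mx^2},\qquad x>0 .
\end{equation}
Hence $\nu_m$ is feasible with probability at least $1-\delta$. On this event $m^{-1}\sum_jh_\rho(w_j)\le\hat R(\rho)$ for all $\rho$ at once. The left side of \eqref{eq:valid} is therefore at most $(\alpha-\delta)+\delta$.
\end{proof}

The next result says which rules become certified. All limits are along a sequence of problems, whose index we suppress.

\begin{theorem}\label{thm:power}
Fix $d$, $\delta$ and $J\ge K\ge1$. Suppose $n>K$, $\eps\to0$ and $m\eps^K\to\infty$. Suppose also that there are i.i.d.\ vectors $w_j^0$ in $\R_+^d$, with a fixed law having a finite $K$-th moment, such that $m^{-1}\sum_j\E\|w_j-w_j^0\|^K\to0$. Then $\hat R(\rho)\le\bar r_K(\rho)+o_P(1)$ uniformly in $\rho$, where
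\[
\bar r_K(\rho)=\lim_{\gamma\downarrow0}\ \sup\Big\{\int h_\rho\,d\nu:\ \Big|\int w^\kappa d\nu-\E(w_1^0)^\kappa\Big|\le\gamma\ \text{ for }|\kappa|\le K\Big\}
\]
and $\nu$ ranges over finite measures on $\R_+^d$. Moreover, $\bar r_K(\rho)\le\E P(w_1^0)$ for every polynomial $P$ of degree at most $K$ with $P\ge h_\rho$ on $\R_+^d$.
\end{theorem}

The program does not use the law of $w_1^0$, and it uses $K$ only through $J\ge K$.

\subsection{Related Literature}

Program \eqref{eq:dro} has the form used by \citet{BLZ}: a worst-case expectation subject to a rectangle of moment constraints. The proof of Theorem \ref{thm:valid} is their feasibility argument, applied to a different unknown. Optimizing a functional of a mixing distribution over a confidence set for the observed law is also an established device \citep{LC,BVJ,IW}, and \citet{TKV} recover a population of binomial parameters from its moments. We do not claim these devices. Our contribution is the description of what any valid procedure can achieve beyond the record length.

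Regional frequency analysis \citep{HW} pools records by assuming a common tail shape. Without such an assumption, \citet{DWR} and \citet{DGJS} construct conformal prediction sets from grouped data. The closest work is \citet{LBW}, who control the first or second moment of the group-wise miscoverage for exchangeable groups. Through Markov's inequality, such guarantees give \eqref{eq:valid} when run at the levels $\alpha p$ and $\sqrt\alpha\,p$. Neither safety factor tends to one. \citet{AKP} obtain average coverage for Gaussian means from a moment problem, in which the analyst chooses the number of moments. Here that number is dictated by $m$, $n$ and $p$.

Our lower bounds use moment matching, as in \citet{LNS} and \citet{WY}. \citet{PW} develop the duality between such bounds and linear estimators. The collision argument in Theorem \ref{thm:univ} is related to the resampling arguments of \citet{Barber} and \citet{LB}. \citet{RM} show that randomization can sharpen Markov-type inequalities.

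\section{Conservativeness}\label{sec:cons}

We now consider all valid procedures. In this section $n$ counts every observation of a record that the procedure may see. Halving $n$ leaves the asymptotic regimes below unchanged, so setting aside pilot data does not affect them. Table \ref{tab} summarizes the simplest case, developed in Section \ref{sec:one}.

\begin{table}[ht]
\centering
\caption{Smallest attainable common design rate when rare events occur at rate $pW$, and $W$ varies across records with mean $\mu\ge1$ and variance $\sigma^2$. The conditions are those of Section \ref{sec:one}.}\label{tab}
\begin{tabular}{ll}
\toprule
Number of records & Design rate\\
\midrule
$m\ll\eps^{-1}$ & $\infty$\\
$\eps^{-1}\ll m\ll\eps^{-2}$ & $\mu/\alpha$\\
$\eps^{-2}\ll m\ll\eps^{-3}$ & $\min\{\mu/\alpha,\ \mu+\sigma\sqrt{(1-\alpha)/\alpha}\}$\\
$\eps^{-K}\ll m\ll\eps^{-K-1}$ & worst-case $(1-\alpha)$-quantile given $K$ moments of $W$\\
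\bottomrule
\end{tabular}
\end{table}

\subsection{Two Limits That Hold at Every Distribution}

\begin{theorem}\label{thm:univ}
Every valid procedure satisfies, for all $m,n,p$ and all $F_1,\dots,F_m$,
\[
\frac1m\sum_j\PP(U_j<\infty)\le\alpha+m\eps,\qquad
\frac1m\sum_j\E\min\Big\{1,\frac{\bar F_j(U_j)}p\Big\}\le\alpha+\eps+\frac{m\eps^2}2 .
\]
\end{theorem}

When $m\eps$ is small, valid bounds are trivial. When $m\eps^2$ is small, a bound for level $p$ must in effect be placed at level $\alpha p$. This is so however regular the true tails are, and even if the procedure is given a perfect guess of them.

\subsection{Abstract Formulation}

To go further we separate what can be guessed about a tail from what remains hidden. Each record has a known background distribution $B_j$ and a known scale $u_j$. The latter is a continuous, strictly increasing and unbounded function on $[0,\infty)$. We require $\max_j\bar B_j(u_j(s))=o(p)$ for each $s>0$.

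For a finite measure $\lambda$ on $(0,\infty)$, write $|\lambda|$ for its mass and $\lambda(s)$ for $\lambda((s,\infty))$, with $\lambda(\infty)=0$. Define
\[
F_j[\lambda]=(1-p|\lambda|)B_j+p\,\lambda\circ u_j^{-1}\quad\text{if }p|\lambda|\le1,\qquad F_j[\lambda]=B_j\quad\text{otherwise}.
\]
The true distributions are $F_j=F_j[\Lambda_j]$, where the $\Lambda_j$ are unobserved i.i.d.\ copies of a fixed random finite measure $\Lambda$. On the scale $u_j$, the target quantile corresponds to
\[
q(\lambda)=\sup\{s>0:\lambda(s)\ge1\},\qquad \sup\emptyset=0 .
\]

A deterministic $\Lambda$ describes a perfect guess. Indeed, any $F_j$ with continuous, strictly decreasing tails fit the model with $\Lambda(s)=2e^{-s}$. To see this, define $u_j$ by $\bar F_j(u_j(s))=2pe^{-s}$ and let $B_j$ be $F_j$ conditioned on $(-\infty,u_j(0)]$. A random $\Lambda$ describes rare mechanisms whose strength varies between records, as in the two-component flood model of \citet{RFV}.

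Standardize the bounds as $S_j=u_j^{-1}(\max\{U_j,u_j(0)\})\in[0,\infty]$. A law $\rho$ on $[0,\infty]$ is \emph{attainable} if, for some sequence of valid procedures, the average of the laws of $S_1,\dots,S_m$ converges weakly to $\rho$. The procedures may depend on the $B_j$, the $u_j$ and the law of $\Lambda$, but they must be valid outside the model too. Let $\mathcal A$ be the set of attainable laws.

For $K\ge0$ define the worst-case miscoverage
\begin{equation}\label{eq:rK}
r_K(\rho)=\sup_{\Lambda'}\ \PP\big(S<q(\Lambda')\big)\quad\text{subject to}\quad
\E\Lambda'^{\otimes k}=\E\Lambda^{\otimes k},\quad k=1,\dots,K .
\end{equation}
Here $\Lambda'$ ranges over random finite measures with $\E|\Lambda'|^{K+1}<\infty$, and $S\sim\rho$ is independent of $\Lambda'$.

\subsection{The Attainable Bounds}

\begin{assumption}[Slater condition]\label{as:slater}
$\Lambda$ takes values in a finite-dimensional affine space $\mathcal L$ of finite signed measures. No nonzero polynomial on $\mathcal L$ of degree at most $K$ vanishes at $\Lambda$ almost surely.
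\end{assumption}

This holds if $\Lambda$ is deterministic. It also holds if $\Lambda=\sum_{i\le r}W_iG_i$ for fixed measures $G_i$ and nonnegative weights with a joint density.

\begin{theorem}\label{thm:main}
Fix $K\ge0$. Suppose $\E|\Lambda|^{K+1}<\infty$, $n>K$ and $m\eps^{K+1}\to0$. If $K\ge1$, suppose also that $m\eps^K\to\infty$.
\begin{enumerate}
\item[(i)] Every attainable law satisfies $r_K(\rho)\le\alpha$.
\item[(ii)] If $K\le1$ or Assumption \ref{as:slater} holds, then $\mathcal A=\{\rho:r_K(\rho)\le\alpha\}$.
\item[(iii)] For $K\ge1$, without Assumption \ref{as:slater}, every law with $r_{K-1}(\rho)\le\alpha$ is attainable.
\end{enumerate}
For $K\ge1$, the laws in (ii) and (iii) are attained by rules certified by \eqref{eq:dro}, with candidates $u_j(s)$ for $s$ in a slowly refined grid.
\end{theorem}

Under the conditions of (ii), the attainable set is the same throughout the range $\eps^{-K}\ll m\ll\eps^{-K-1}$. Additional records help only when they bring a new moment within reach.

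\subsection{Records That Differ by a Hidden Rate}\label{sec:one}

Let $\Lambda=WG$, where $W\ge0$ is random and $G$ is a probability measure whose tail function $G(s)$ is continuous and strictly decreasing. Assume that $W$ is constant or has more than $K$ support points, so that Assumption \ref{as:slater} holds. We describe a bound $S$ by its \emph{design rate} $V=1/G(S)\in[1,\infty]$. Then $S<q(wG)$ exactly when $V<w$. For $K\ge2$, Proposition \ref{prop:reform} below reduces \eqref{eq:rK} to
\begin{equation}\label{eq:scalar}
r_K(\rho)=\sup\big\{\PP(V<W'):\ W'\ge0,\ \E W'^k=\E W^k\text{ for }k\le K,\ \E W'^{K+1}<\infty\big\}.
\end{equation}

We first ask whether shape constraints reduce this price. Let $\mathcal F_{\rm cm}$ consist of the distributions on $(0,\infty)$ that have a completely monotone density and lie in a maximum domain of attraction. Their densities are decreasing, convex and monotone of every higher order.

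\begin{corollary}\label{cor:shape}
In the setting of this subsection and of Theorem \ref{thm:main}, let $B_j$ be standard exponential, $u_j(s)=s/p$ and $G(s)=(1+s)^{-1/\xi}$ with $\xi>0$. Suppose validity is required only over $\mathcal F_{\rm cm}$. For $K\ne1$ the attainable laws are unchanged. For $K=1$ the attainable point masses are unchanged.
\end{corollary}

Next we let $K$ grow, after taking the limit in Theorem \ref{thm:main}. Let $w_\alpha$ be the $(1-\alpha)$-quantile of $W$. This is the design rate of an oracle that can trust the law of $W$. Put
\[
c_K=\inf\{\E\log V:\ r_K(\rho)\le\alpha\}-\log w_\alpha,
\]
and let $c_K^0$ be the same quantity with $V$ restricted to constants.

\begin{theorem}\label{thm:rate}
Suppose $W$ has a positive $C^1$ density $f$ on a bounded interval $[1,b]$, and $(vf(v))'<0$ there. Then $c_K^0\asymp K^{-1}$ and $c_K\asymp K^{-2}$ as $K\to\infty$.
\end{theorem}

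So giving all records the same margin is suboptimal, even though the records are statistically identical. A random margin can make the failure probability a polynomial in $W$ on its support, and the mean of that polynomial is estimable without slack.

\subsection{Examples}

\begin{example}[Few moments]
Let $V\equiv v$, and let $W$ have mean $\mu\ge1$ and variance $\sigma^2$. For $v>\mu$, the sharp Markov and Cantelli bounds on $\R_+$ \citep{BP} give
\[
r_1=\frac\mu v,\qquad r_2=\min\Big\{\frac\mu v,\ \frac{\sigma^2}{\sigma^2+(v-\mu)^2}\Big\}.
\]
These yield the middle rows of Table \ref{tab}. If $\sigma=0$, the safety factor falls from $1/\alpha$ to $1$ as $m$ passes $\eps^{-2}$.
\end{example}

\begin{example}[Lognormal rates]
Let $\log W$ be standard normal, with density $\varphi$, and let $\alpha=0.05$. The lognormal law is not determined by its moments \citep{Heyde}. Following \citet{Leipnik}, let $\log W'$ take the values $y\in2.07+\mathbb Z$ with weights proportional to $\varphi(y)$. Since $e^{ky}\varphi(y)=e^{k^2/2}\varphi(y-k)$, all integer moments of $W'$ and $W$ agree. By Poisson summation the weights sum to $1$ within $10^{-8}$, and $\varphi(2.07)+\varphi(3.07)>0.0503$. Hence, for every $K$, a common design rate must be at least $e^{2.07}>1.5\,w_\alpha$. No fixed power $m=\eps^{-\beta}$ closes this gap.
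\end{example}

\section{Reformulations of the Moment Problem}\label{sec:reform}

Theorem \ref{thm:power} involves finitely many candidates and approximately matched moments. Problem \eqref{eq:rK} involves the whole tail and exactly matched moments. The difference matters, because a vanishing probability of a huge tail can carry part of the $K$-th moment. The next result connects the two problems.

Let $t_1,t_2,\dots$ enumerate the positive rationals. Fix $\eta>0$ and $S\sim\rho$. Let $S_d$ be the smallest of $t_1,\dots,t_d$ that exceeds $S+\eta$, or $\infty$ if there is none. Its law $\rho^{(d)}$ is a rule for the candidates $u_j(t_1),\dots,u_j(t_d)$, arranged in increasing order. We compute $\bar r_K(\rho^{(d)})$ with $w^0$ equal to the masses that $\Lambda$ gives to the corresponding intervals.

\begin{proposition}\label{prop:reform}
Let $K\ge1$ and $\E|\Lambda|^{K+1}<\infty$.
\begin{enumerate}
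\item[(i)] With $\mu(s)=\E\Lambda(s)$, we have $\bar r_1(\rho^{(d)})\le r_1(\rho)=\E\min\{1,\mu(S)\}$.
\item[(ii)] If $K\ge2$, then $\limsup_d\bar r_K(\rho^{(d)})\le r_{K-1}(\rho)$.
\item[(iii)] If $K\ge2$ and Assumption \ref{as:slater} holds, then $\limsup_d\bar r_K(\rho^{(d)})\le r_K(\rho)$. Moreover, every $\Lambda'$ feasible in \eqref{eq:rK} lies in $\mathcal L$ almost surely.
\end{enumerate}
\end{proposition}

For computation, note that the constraints in \eqref{eq:dro} confine each $\int b_\kappa\,d\nu$ to an interval. Any linear combination of $1$ and the $b_\kappa$ that dominates $h_\rho$ on $\Omega$ therefore gives an upper bound on $\hat R(\rho)$. Using it in place of $\hat R(\rho)$ preserves validity. For $d=1$ the best such bound is a semidefinite program, by the reduction in \citet[Section 4]{BLZ}. We make no efficiency claim for large $d$.

\section{Certifying POT}\label{sec:pot}

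We return to the dilemma of Section \ref{sec:intro}. The extrapolator is now fitted from the data. Each record has $2n$ observations, and the true distributions are generalized Pareto:
\[
\bar F_j(x)=(1+x/\sigma_j)^{-1/\xi_j},\qquad x\ge0 .
\]
The $\sigma_j>0$ are arbitrary, and the $\xi_j$ are arbitrary in a fixed interval $[\xi_-,\xi_+]\subset(0,\infty)$. Call a sequence of procedures \emph{tight} if $m^{-1}\sum_j\PP(|U_j/q_j-1|>\gamma)\to0$ for every $\gamma>0$.

\begin{theorem}\label{thm:pot}
Suppose $n\to\infty$, $np\to0$ and $\log(1/p)=O(\log n)$.
\begin{enumerate}
\item[(i)] If $m(np)^2\to\infty$, there are valid procedures that are tight uniformly in the parameters $(\sigma_j,\xi_j)_{j\le m}$.
\item[(ii)] Otherwise, no procedures valid over $\mathcal F_{\rm cm}$ are tight along any sequence of these parameters.
\end{enumerate}
\end{theorem}

The procedure in (i) computes the estimator of \citet{Weissman} on half of each record, inflates it slightly, and certifies it on the other halves with $d=1$ and $J=2$. Its accuracy comes from EVT, but its coverage holds whether or not EVT applies. By (ii), shape constraints cannot make up for missing records.

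Two questions remain open here. We have not determined $\mathcal A$ in the critical regimes $m\asymp\eps^{-K}$. Also, for $K\ge2$ without Assumption \ref{as:slater}, Theorem \ref{thm:main} locates $\mathcal A$ only between two consecutive moment problems.

\appendix
\section{Supplement: Proofs of Results}

For signed measures, $\|\cdot\|$ denotes the total variation norm.

\subsection{Proof of Theorem \ref{thm:power}}
\begin{proof}
For $|\kappa|\le K$ write $b_\kappa=a_\kappa g_\kappa$, where $g_\kappa(w)=w^\kappa(1-p|w|)^{n-|\kappa|}$. When $\eps\le1$ we have $a_\kappa\ge\binom n{|\kappa|}p^{|\kappa|}\ge(\eps/K)^K$. Also
\[
|g_\kappa(w_j)-(w_j^0)^\kappa|\le|w_j^\kappa-(w_j^0)^\kappa|+(w_j^0)^\kappa\min\{1,\eps|w_j|\}.
\]
Take expectations and average over $j$. The first term tends to zero by H\"older's inequality. The second does so because $(w_j^0)^\kappa$ has a fixed integrable law, and $\eps|w_j|\to0$ in probability for a uniformly chosen $j$. Since $m\to\infty$, the law of large numbers gives $\int g_\kappa\,d\nu_m\to\E(w_1^0)^\kappa$ in probability.

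By \eqref{eq:conc}, $D(\nu_m)=O_P(m^{-1/2})$, so the radius in \eqref{eq:dro} is also $O_P(m^{-1/2})$. Hence, uniformly over feasible $\nu$,
\[
\Big|\Big(\int g_\kappa\,d\nu\Big)^{1/2}-\Big(\int g_\kappa\,d\nu_m\Big)^{1/2}\Big|=O_P\big((m\eps^K)^{-1/2}\big)=o_P(1).
\]

Let $\tilde\nu$ be the image of $(1-p|w|)^n\nu(dw)$ under $w\mapsto w/(1-p|w|)$. Because $n>K$, we have $\int w^\kappa d\tilde\nu=\int g_\kappa\,d\nu$ for $|\kappa|\le K$. So these moments of $\tilde\nu$, including its mass $|\tilde\nu|$, converge to those of $w_1^0$, uniformly over feasible $\nu$. The function $h_\rho$ is nondecreasing with values in $[0,1]$, so
\[
\int h_\rho\,d\nu\le\int h_\rho\,d\tilde\nu+1-|\tilde\nu|\le\bar r_K(\rho)+o_P(1).
\]
Both $\hat R$ and $\bar r_K$ are $1$-Lipschitz in the $\ell^1$ norm on the compact set of rules, which gives uniformity in $\rho$. The last assertion follows by integrating $P\ge h_\rho$ and letting $\gamma\downarrow0$.
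\end{proof}

\subsection{Proof of Theorem \ref{thm:univ}}
\begin{proof}
The distribution $(1-p)F_j+p\delta_y$ has target quantile at least $y$. Data from these distributions can be coupled to agree with the original data with probability at least $1-m\eps$. Validity gives $m^{-1}\sum_j\PP(U_j<y)\le\alpha+m\eps$. Letting $y\to\infty$ proves the first inequality.

For the second, write the observations as $X_{ji}=F_j^{-1}(1-Z_{ji})$ with independent uniform $Z_{ji}$. Call $X_{ji}$ \emph{high} if $Z_{ji}\le p$. Let $Y_j^0$ be an independent variable with the law of a high observation, so that $\PP(Y_j^0>u)=\min\{1,\bar F_j(u)/p\}$. Let $Y_j$ be the first high observation of record $j$, or $Y_j^0$ if there is none. Form new data $X'$ by replacing every high observation of record $j$ by $Y_j$.

The variable $Y_j$ is independent of the positions of the high observations and of the values of the others. Thus, given $Y_1,\dots,Y_m$, the new records are independent i.i.d.\ samples. The $j$-th distribution has mass at least $p$ at $Y_j$, so its target quantile is at least $Y_j$. Validity gives $m^{-1}\sum_j\PP(U_j(X')<Y_j)\le\alpha$.

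With probability at least $1-\eps-m\eps^2/2$, record $j$ has no high observation and no record has two. On this event $X'=X$ and $Y_j=Y_j^0$. Hence
\[
\PP(U_j(X)<Y_j^0)\le\PP(U_j(X')<Y_j)+\eps+m\eps^2/2 .
\]
The left side equals $\E\min\{1,\bar F_j(U_j)/p\}$. Average over $j$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:reform}}
\begin{proof}
For a finite measure $\lambda$ put $h(\lambda)=\PP(S<q(\lambda))$ and $h^\eta(\lambda)=\PP(S+\eta<q(\lambda))$. Every $w\in\R_+^d$ is the vector of interval masses of some $\lambda$, and then
\begin{equation}\label{eq:round}
h_{\rho^{(d)}}(w)=\PP(\lambda(S_d)\ge1)\le h^\eta(\lambda).
\end{equation}
We also use the following fact about finite measures $\lambda_d$ and $\lambda$:
\begin{equation}\label{eq:usc}
\lambda_d(t_i)\to\lambda(t_i)\text{ for all }i\quad\Longrightarrow\quad h^\eta(\lambda_d)\le h(\lambda)\text{ for large }d .
\end{equation}
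To see it, take $t_i\in(q(\lambda),q(\lambda)+\eta)$. Then $\lambda(t_i)<1$, so $q(\lambda_d)\le t_i$ for large $d$.

\medskip\noindent\emph{Part (i).}
Markov's inequality, applied to each candidate, gives
\[
\bar r_1(\rho^{(d)})\le\E\min\{1,\mu(S_d)\}\le\E\min\{1,\mu(S)\}.
\]
Since $s<q(\Lambda')$ implies $\Lambda'(s)\ge1$, it also gives $r_1(\rho)\le\E\min\{1,\mu(S)\}$.

For the reverse inequality, regard $\mu$ as the measure $\E\Lambda$, and let $\mu_1\le\mu$ be the measure with tail function $\min\{1,\mu(s)\}$. Draw $Y$ from the subprobability law $\mu_1$. Set $\Lambda'=\mu-\mu_1+\delta_Y$, omitting the atom with probability $1-|\mu_1|$. Then $\Lambda'$ is feasible, and $q(\Lambda')\ge Y$ when the atom is present. So $\PP(s<q(\Lambda'))\ge\min\{1,\mu(s)\}$ for all $s$.

\medskip\noindent\emph{Part (ii).}
Normalize a nearly optimal measure in the definition of $\bar r_K(\rho^{(d)})$ and use \eqref{eq:round}. This gives a random measure $\Lambda_d$ with $\E h^\eta(\Lambda_d)\ge\bar r_K(\rho^{(d)})-1/d$, such that the mixed moments of $\Lambda_d(t_1),\dots,\Lambda_d(t_d)$ up to order $K$ are within $1/d$ of those for $\Lambda$.

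The sequences $(\Lambda_d(t_i))_{i\ge1}$ are tight in $\R_+^{\mathbb N}$. Take a subsequence realizing the upper limit. By Skorokhod's theorem we may assume that, along a further subsequence, they converge almost surely to some $(L_i)_{i\ge1}$. By uniform integrability, the mixed moments of the $L_i$ up to order $K-1$ equal those of the $\Lambda(t_i)$. By Fatou's lemma, $\E L_i^K\le\E|\Lambda|^K$.

The map $t_i\mapsto L_i$ is nonincreasing. Its mean $\mu(t_i)$ is right-continuous and vanishes at infinity, so the map has these two properties almost surely. By monotone convergence, $\sup_iL_i$ has a finite $K$-th moment. Therefore $L_i=\Lambda'(t_i)$ for a random finite measure $\Lambda'$ with $\E|\Lambda'|^K<\infty$.

Products of the intervals $(t_i,\infty)$ determine a finite measure on $(0,\infty)^k$, so $\Lambda'$ is feasible for $r_{K-1}$. Now \eqref{eq:usc} and the reverse Fatou lemma give $\limsup\E h^\eta(\Lambda_d)\le\E h(\Lambda')\le r_{K-1}(\rho)$.

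\medskip\noindent\emph{Part (iii).}
Choose $e$ such that the values at $t_1,\dots,t_e$ separate the points of $\mathcal L$. There is then a map $\lambda\mapsto\pi\lambda\in\mathcal L$, affine in $\lambda(t_1),\dots,\lambda(t_e)$, that fixes $\mathcal L$. If $\Lambda'$ is feasible, then $\E(\Lambda'(t_i)-(\pi\Lambda')(t_i))^2$ equals its value for $\Lambda$, which is zero. This holds for all $i$, so $\Lambda'\in\mathcal L$ almost surely.

We next construct a dual polynomial on $\mathcal C=\{\lambda\in\mathcal L:\lambda\ge0\}$, by the classical argument for moment problems. Let $\phi$ be the vector of monomials of degrees $1,\dots,K$ in affine coordinates on $\mathcal L$. For $M$ in the convex hull of $\phi(\mathcal C)$, let $\Psi(M)$ be the supremum of $\int h\,d\nu$ over finitely supported laws $\nu$ on $\mathcal C$ with $\int\phi\,d\nu=M$. The function $\Psi$ is concave.

The point $M_0=\E\phi(\Lambda)$ is interior to this hull. Otherwise a supporting hyperplane would give a nonzero polynomial, nonnegative on $\mathcal C$, with mean zero at $\Lambda$, contrary to Assumption \ref{as:slater}. A supergradient $y$ of $\Psi$ at $M_0$ gives a polynomial $P=\Psi(M_0)+y^\top(\phi-M_0)$ with
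\[
P\ge h\ \text{ on }\mathcal C,\qquad \E P(\Lambda)=\Psi(M_0)\le r_K(\rho).
\]
If $\mathcal L$ is a single point, take the constant $P=h(\Lambda)$.

It remains to extend $P$ beyond $\mathcal L$. Fix $\zeta>0$ and put $c(\lambda)=1+\sum_{i\le e}\lambda(t_i)$. For nonnegative $\lambda$ we have $\|\pi\lambda\|\le Cc(\lambda)$ and $|P(\pi\lambda)|\le Cc(\lambda)^K$. For $d\ge e$ define
\[
P_d(\lambda)=P(\pi\lambda)+\zeta c(\lambda)^K+d\,c(\lambda)^{K-2}\sum_{i\le d}\big(\lambda(t_i)-(\pi\lambda)(t_i)\big)^2 .
\]
This is a polynomial of degree at most $K$ in $\lambda(t_1),\dots,\lambda(t_d)$. We claim that $P_d\ge h^\eta$ on all finite measures when $d$ is large.

Suppose instead that $P_d(\lambda_d)<h^\eta(\lambda_d)\le1$ for infinitely many $d$, and write $c_d=c(\lambda_d)$. The sum of squares is then at most $(1+C)c_d^2/d$. Hence
\begin{equation}\label{eq:close}
\big(\lambda_d(t_i)-(\pi\lambda_d)(t_i)\big)/c_d\to0\qquad\text{for every }i .
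\end{equation}
Along a subsequence, one of two cases occurs.

\emph{Case 1: $c_d$ is bounded.} We may assume $\pi\lambda_d\to\lambda\in\mathcal L$. By \eqref{eq:close}, $\lambda_d(t_i)\to\lambda(t_i)$ for all $i$, so $\lambda\in\mathcal C$. By \eqref{eq:usc}, $h^\eta(\lambda_d)\le h(\lambda)\le P(\lambda)$ for large $d$. But $\liminf P_d(\lambda_d)\ge P(\lambda)+\zeta$, a contradiction.

\emph{Case 2: $c_d\to\infty$.} We may assume that $\pi\lambda_d/c_d$ converges to a vector $z$ parallel to $\mathcal L$. By \eqref{eq:close}, $z$ is a nonnegative measure. So $\lambda_0+Rz\in\mathcal C$ for all $\lambda_0\in\mathcal C$ and $R>0$. Since $P\ge0$ on $\mathcal C$, the degree-$K$ homogeneous part of $P$ is nonnegative at $z$. This value is the limit of $P(\pi\lambda_d)/c_d^K$. Thus $P_d(\lambda_d)\ge(\zeta-o(1))c_d^K\to\infty$, again a contradiction.

The claim and \eqref{eq:round} give, for large $d$,
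\[
\bar r_K(\rho^{(d)})\le\E P_d(\Lambda)\le r_K(\rho)+\zeta\,\E c(\Lambda)^K .
\]
Let $\zeta\downarrow0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{lemma}\label{lem:taylor}
Let $B$ and $B+\Delta$ be probability measures. Let $T_K(\Delta)$ be the sum of the terms in the expansion of $(B+\Delta)^{\otimes n}$ that contain at most $K$ factors $\Delta$. Then
\[
\|(B+\Delta)^{\otimes n}-T_K(\Delta)\|\le\binom n{K+1}\|\Delta\|^{K+1}.
\]
\end{lemma}

\begin{proof}
For $x\in[0,1]$, $B+x\Delta$ is a probability measure. So the derivative of order $K+1$ of $x\mapsto(B+x\Delta)^{\otimes n}$ has norm at most $(K+1)!\binom n{K+1}\|\Delta\|^{K+1}$. Apply Taylor's formula.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Note that $m\eps^{K+1}\to0$ implies $\eps\to0$.

\medskip\noindent\emph{Part (i).}
Put $\Delta_j(\lambda)=p(\lambda\circ u_j^{-1}-|\lambda|B_j)$. This is linear in $\lambda$ and has norm at most $2p|\lambda|$. With $B=B_j$, we have for every $\lambda$ and $k\ge0$
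\begin{equation}\label{eq:tv}
\|F_j[\lambda]^{\otimes n}-T_k(\Delta_j(\lambda))\|\le(2\eps|\lambda|)^{k+1}.
\end{equation}
If $p|\lambda|\le1$, this follows from Lemma \ref{lem:taylor}. Otherwise $2\eps|\lambda|>2$, and the left side is at most $\sum_{i=1}^k(2\eps|\lambda|)^i/i!$, which is smaller than the right side.

Let $\Lambda'$ be feasible in \eqref{eq:rK}. Then $\E T_K(\Delta_i(\Lambda'))=\E T_K(\Delta_i(\Lambda))$ for every record $i$. Fix $j$, and compare two joint laws of $\Lambda_j'$ and the data:
\begin{itemize}
\item Under $\PP'$, the records come from $F_i[\Lambda_i']$, where the $\Lambda_i'$ are i.i.d.\ copies of $\Lambda'$.
\item Under $\PP$, the records come from the true model, and $\Lambda_j'$ is an independent copy of $\Lambda'$.
\end{itemize}
Apply \eqref{eq:tv} with $k=K$ to the records $i\ne j$, and with $k=0$ to record $j$. The two laws differ in norm by at most
\[
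m(2\eps)^{K+1}\big(\E|\Lambda|^{K+1}+\E|\Lambda'|^{K+1}\big)+2\eps\big(\E|\Lambda|+\E|\Lambda'|\big).
\]
This bound tends to zero and does not depend on $j$.

Suppose $p|\Lambda_j'|\le1$ and $S_j<q(\Lambda_j')$. Then $\Lambda_j'(s)\ge1$ for some $s>S_j$. So $F_j[\Lambda_j']$ gives mass at least $p$ to $(u_j(s),\infty)$, and its target quantile is at least $u_j(s)>U_j$. Validity holds conditionally on the $\Lambda_i'$. Writing $\bar\rho$ for the average law of the $S_j$ in the true model, we obtain
\[
\alpha\ge\frac1m\sum_j\PP'\big(S_j<q(\Lambda_j')\big)-o(1)=\E\,\bar\rho\big([0,q(\Lambda'))\big)-o(1).
\]
The set $[0,q)$ is open in $[0,\infty]$. If $\bar\rho\to\rho$ weakly, the portmanteau theorem and Fatou's lemma give $\PP(S<q(\Lambda'))\le\alpha$. Take the supremum over $\Lambda'$.

\medskip\noindent\emph{Parts (ii) and (iii).}
For $K=0$, taking $\Lambda'=\delta_y$ with $y\to\infty$ shows that $r_0(\rho)=\rho([0,\infty))$. If this is at most $\alpha$, draw $S_j\sim\rho$ without looking at the data and report $u_j(S_j)$. This procedure is valid.

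Let $K\ge1$, and let $\rho$ satisfy the inequality in (ii) or (iii). Fix $\eta\in(0,1)$. By Proposition \ref{prop:reform}, and because $r_1\le r_0$, we have $\limsup_d\bar r_K(\rho^{(d)})\le\alpha$. So for all large $d$ the rule $\rho^{d,\eta}=(1-\eta)\rho^{(d)}+\eta\delta_\infty$ satisfies $\bar r_K(\rho^{d,\eta})<\alpha-\delta$, with $\delta=\eta\alpha/2$.

Use the candidates $u_j(t_1),\dots,u_j(t_d)$ and $J=K$. Let $w_j^0$ be the interval masses of $\Lambda_j$. The condition on the $B_j$ gives $w_j=w_j^0\,\I(p|\Lambda_j|\le1)+o(1)$ uniformly, so Theorem \ref{thm:power} applies. Hence $\rho^{d,\eta}$ is certified with probability tending to one. Use it when it is certified, and report $\infty$ otherwise. By Theorem \ref{thm:valid} this procedure is valid, so $\rho^{d,\eta}\in\mathcal A$.

Weak convergence on $[0,\infty]$ is metrizable, so a diagonal argument shows that $\mathcal A$ is closed. Letting $d\to\infty$ and then $\eta\downarrow0$ gives $\rho\in\mathcal A$.
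\end{proof}

\subsection{Proof of Corollary \ref{cor:shape}}
\begin{proof}
A weaker validity requirement can only enlarge $\mathcal A$. For $pw\le1$, the tail function of $F_j[wG]$ is $(1-pw)e^{-x}+pw(1+px)^{-1/\xi}$. Hence $F_j[wG]\in\mathcal F_{\rm cm}$ for all $w\ge0$. The proof of Theorem \ref{thm:main}(i) therefore still applies to every feasible $\Lambda'$ of the form $W'G$.

For $K\ge2$, all feasible $\Lambda'$ have this form, by Proposition \ref{prop:reform}(iii). For $K=0$, large constants $W'$ approach the value $r_0(\rho)$. For $K=1$ and $V\equiv v<\infty$, we must approach $\min\{1,\E W/v\}$. If $\E W>v$, take $W'\equiv\E W$. Otherwise take $W'\in\{0,v'\}$ with mean $\E W$, and let $v'\downarrow v$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}
\begin{proof}
Write $\bar Q(v)=\PP(W>v)$, and note that $1<w_\alpha<b$. We use \eqref{eq:scalar}. Constants may depend on $f$ and $\alpha$, but not on $K$.

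\medskip\noindent\emph{Lower bounds.}
Let $\omega=\min\{w_\alpha-1,b-w_\alpha\}$. Choose $N\equiv1\pmod4$ with $K+3\le N\le K+6$. With $x=(v-w_\alpha)/\omega$, put
\[
\Phi(v)=(1-x^2)\sin(N\arccos x)\,\I(|x|\le1),\qquad \ell=\frac{\omega}{2(N+2)} .
\]
Then $|\Phi|\le1$, $\Phi(w_\alpha)=1$ and $|\Phi'|\le1/(2\ell)$. By orthogonality of the Chebyshev polynomials of the second kind, $\int v^k\Phi(v)\,dv=0$ for $k\le N-4$, and hence for $k\le K-1$. So, for $0\le a\le2\ell\min f$, the function $\bar Q+a\Phi$ is the tail function of a law on $[1,b]$. This law has the same first $K$ moments as $W$, and its density is at most $2\max f$. Thus $r_K(\rho)\le\alpha$ implies
\begin{equation}\label{eq:pert}
\E[\bar Q(V)+a\Phi(V)]\le\alpha .
\end{equation}

For $V\equiv v$, take $a=2\ell\min f$. The perturbed tail equals $\alpha+a$ at $w_\alpha$. So \eqref{eq:pert} forces $v\ge w_\alpha+a/(2\max f)$, and $c_K^0\gtrsim K^{-1}$.

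For general $V$, let $\theta=1/(w_\alpha f(w_\alpha))$ and
\[
H(v)=\log(v/w_\alpha)+\theta(\bar Q(v)-\alpha).
\]
We have $H(w_\alpha)=0$ and $H'(v)=(1-\theta vf(v))/v$ on $[1,b]$, and $H$ increases beyond $b$. Since $(vf)'<0$, there is $c>0$ with $H(v)\ge c\min\{(v-w_\alpha)^2,1\}$ for all $v\ge1$. Take $a=c\ell^2/(2\theta)$, which is allowed for large $K$. By \eqref{eq:pert},
\[
\E\log(V/w_\alpha)\ge\E[H(V)+\theta a\Phi(V)].
\]
If $|V-w_\alpha|\le\ell$, then $\Phi(V)\ge1/2$ and the integrand is at least $c\ell^2/4$. Otherwise it is at least $c\ell^2-\theta a=c\ell^2/2$. Hence $c_K\gtrsim K^{-2}$.

\medskip\noindent\emph{Upper bounds.}
Now let $N$ be the largest odd integer with $4N\le K$. For $y$ near $w_\alpha$, put $x=(w-y)/b$ and
\[
g_y(w)=\frac{\sin(N\arcsin x)}{Nx}.
\]
This extends to an even polynomial in $x$ of degree $N-1$, with $g_y(y)=1$. For $w\in[0,b]$ it satisfies $|g_y|\le\min\{1,1/(N|x|)\}$, and $g_y\ge2/\pi$ when $|x|\le1/N$.

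The Chebyshev--Markov--Stieltjes inequalities \citep[Section 2.5]{Akhiezer} imply the following. If $W'$ and $W$ share their moments up to order $2k$, then $|\PP(W'>y)-\PP(W>y)|\le\E g(W)^2$ for every polynomial $g$ of degree at most $k$ with $g(y)=1$. Taking $g=g_y$ gives $r_K\le\bar Q(y)+O(1/N)$ for $V\equiv y$. Since $f(w_\alpha)>0$, this is at most $\alpha$ for some $y=w_\alpha+O(1/N)$. Hence $c_K^0\lesssim K^{-1}$.

For the randomized bound we use a kernel of Jackson type. Let $Y$ have density $g_y^4/A$ on $[0,b]$, where $A=\int_0^bg_y^4\gtrsim1/N$. The bounds on $g_y$ give $\E(Y-y)^2=O(N^{-2})$. Symmetry on a fixed neighborhood of $y$ gives $\E(Y-y)=O(N^{-3})$.

Set $V=\max\{Y,1\}$ and $P(w)=A^{-1}\int_0^wg_y^4$. The polynomial $P$ has degree at most $K$, and $P(w)\ge\PP(V<w)$ for all $w\ge0$. Therefore $r_K(\rho)\le\E P(W)=\E\bar Q(Y)$. The functions $\bar Q$ and $\log\max\{\cdot,1\}$ are bounded on $[0,b]$ and are $C^2$ near $w_\alpha$. So, uniformly for $y$ near $w_\alpha$,
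\[
r_K(\rho)\le\bar Q(y)+O(N^{-2}),\qquad \E\log V\le\log y+O(N^{-2}).
\]
Taking $y=w_\alpha+C/N^2$ with $C$ large gives $c_K\lesssim K^{-2}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:pot}}
\begin{proof}
In calculations for one record we drop the index $j$ and rescale so that $\sigma=1$. All estimates are uniform in $\xi\in[\xi_-,\xi_+]$.

\medskip\noindent\emph{Part (i).}
Write the first $n$ observations as $\exp\psi(E_i)$, where the $E_i$ are standard exponential and $\psi(t)=\log(e^{\xi t}-1)$. Then $\psi'(t)=\xi/(1-e^{-\xi t})$. Let $k=\lfloor\sqrt n\rfloor$, and let $\tau$ be the $(k+1)$-th largest $E_i$. The mean $\bar E$ of the $k$ excesses over $\tau$ is distributed as a mean of $k$ independent standard exponentials.

Let $\hat\xi$ be the estimator of \citet{Hill}, that is, the mean of $\psi(E_i)-\psi(\tau)$ over $E_i>\tau$. Fix $\eta>0$, put $L=\log(k/(np))+\eta=O(\log n)$, and use the single candidate
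\[
u=\exp\{\psi(\tau)+\hat\xi L\}.
\]
This is a function of the first $n$ observations only. With $T=-\log\bar F(u)\ge\tau$, we have
\[
w=\frac{\bar F(u)}p=e^{-\eta}\cdot\frac{ne^{-\tau}}k\cdot e^{L-(T-\tau)} .
\]

By the binomial Chernoff bound, the event $\mathcal E=\{e^{-\tau}\le2k/n\}$ has probability at least $1-e^{-k/4}$. On $\mathcal E$ we have $1\le\psi'(t)/\xi\le1+\gamma$ for $t\ge\tau$, where $\gamma=O(n^{-\xi_-/2})$. Since $\psi(T)-\psi(\tau)=\hat\xi L$, it follows that
\[
(1-\gamma)L\bar E\le T-\tau\le(1+\gamma)L\bar E\qquad\text{on }\mathcal E .
\]
Now $L\gamma\to0$, while $L(\bar E-1)\to0$ and $ne^{-\tau}/k\to1$ in probability. So $w\to e^{-\eta}$ in probability. Using $w\le1/p$ outside $\mathcal E$, we also have
\[
\E w^3\le8e^{3L}\Big(1+\frac{3L(1-\gamma)}k\Big)^{-k}+p^{-3}e^{-k/4}
\le8\exp\Big(3L\gamma+\frac{9L^2}{2k}\Big)+o(1)=O(1).
\]
Hence $\E(w-e^{-\eta})^2\to0$.

Apply Theorem \ref{thm:power} to the last $n$ observations of each record, with $d=1$, $J=K=2$, $\delta=\alpha/2$ and $w_j^0=e^{-\eta}$. The polynomial $(w-e^{-\eta})^2/(1-e^{-\eta})^2$ dominates $\I(w\ge1)$ and vanishes at $w_j^0$. So the rule that always reports the candidate is certified with probability tending to one. Use it when it is certified, and report $\infty$ otherwise. This procedure is valid by Theorem \ref{thm:valid}.

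Since $w\to e^{-\eta}$, we have $\log(u/q)-\eta\xi\to0$ in probability. Therefore
\[
\frac1m\sum_j\PP\big(|\log(U_j/q_j)|>2\eta\xi_+\big)\to0 .
\]
This holds along every sequence of parameters, and hence uniformly. Letting $\eta$ decrease to zero sufficiently slowly proves (i).

\medskip\noindent\emph{Part (ii).}
Pass to a subsequence with $m\eps^2\le C_0$, and suppose that the procedures are tight and valid over $\mathcal F_{\rm cm}$. We have $\bar F(x)=\E e^{-xR}$, where $R$ is gamma distributed with shape $1/\xi$ and unit scale. Define $R_0$ by $\PP(R\le R_0)=p$. Conditioning on $R\le R_0$ and on $R>R_0$ gives a decomposition $F=pG+(1-p)B$. Both $G$ and $B$ have completely monotone densities, and $\bar B$ decays exponentially. Hence $pwG+(1-pw)B\in\mathcal F_{\rm cm}$ whenever $0<w\le1/p$.

The inequality $\PP(R\le r)\ge e^{-r}r^{1/\xi}/\Gamma(1+1/\xi)$ gives $R_0=O(p^\xi)$. If $p/2\le\bar F(x)\le p$, then $x\le(2/p)^\xi$. For such $x$, $\bar G(x)\ge e^{-R_0x}$ is bounded away from zero, and $\bar B(x)\le p/(1-p)$. So there is $c\in(0,1)$ such that $\bar G(x)-\bar B(x)\ge c$ for all these $x$, once $p$ is small.

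Let $\beta=(1-\alpha)/2$ and $0<\eta<\beta$. Let the $Z_j$ be i.i.d., equal to $1$ with probability $1-\beta$ and to $-(1-\beta)/\beta$ otherwise. Thus $\E Z_j=0$. Put
\[
F_j'=F_j+\eta pZ_j(G_j-B_j)\in\mathcal F_{\rm cm},\qquad\text{so that}\quad \|F_j'-F_j\|\le2\eta p/\beta .
\]
Define $x_j$ by $\bar F_j(x_j)=p(1-c\eta)$. If $Z_j=1$, then $\bar F_j'(x_j)\ge p$, so the target quantile of $F_j'$ is at least $x_j$. Also $x_j/q_j\ge(1-c\eta)^{-\xi_-}>1$. Tightness therefore gives $m^{-1}\sum_j\PP(U_j<x_j)\to1$ under the $F_j$.

Compare two joint laws of $Z_j$ and the data, as in the proof of Theorem \ref{thm:main}(i). In the first the records come from the $F_i'$. In the second they come from the $F_i$, independently of $Z_j$. Apply Lemma \ref{lem:taylor} with base measure $F_i$ and $2n$ factors, taking $K=1$ for $i\ne j$ and $K=0$ for $i=j$. The two laws differ in norm by at most $8m\eps^2\eta^2/\beta^2+4\eps\eta/\beta$. Validity under the $F_i'$ now gives, in the limit,
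\[
\alpha\ge(1-\beta)-\frac{8C_0\eta^2}{\beta^2}=\frac{1+\alpha}2-\frac{8C_0\eta^2}{\beta^2}.
\]
This is false for small $\eta$.
\end{proof}

\end{document}
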